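# Limits of Temporal Logic Trees for Uncertain Linear Systems: Reachability Analysis, Feedback Policies, and the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when exact control synthesis under linear temporal logic (LTL) reduces to reachability analysis, and how hard it is to decide whether a state-feedback policy exists. We allow a temporal logic tree to be any countable well-founded tree whose nodes perform exact reachability analysis of arbitrary Borel systems. Such trees yield the winning sets of a formula for all state-constrained Borel systems if and only if the formula is a Boolean combination of safety properties. For every other formula, they fail on a linear system with closed boxes as input and disturbance sets and a nonconvex polyhedral state constraint. Next, for a ten-dimensional single integrator with such boxes, we give a formula of horizon eight that is enforced by some memoryless, not necessarily measurable, policy if and only if the Continuum Hypothesis holds. At horizon nine, the existence of such a policy is $\Sigma^2_1$-complete. These phenomena depend on the boundary of the disturbance set. For continuous dynamics with a compact input set, Borel labels, and an open additive disturbance set, all winning sets are Borel, and any successful policy can be replaced by a Borel family of compact control sets, every selection from which enforces the formula.

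## I. Introduction

Set-based methods treat a control system with continuous states directly, without first replacing it by a finite model. Their basic tool is reachability analysis. Gao, Abate, Jiang, Giacobbe, Xie, and Johansson [1] proposed to extend these methods to all of linear temporal logic (LTL) by arranging reachable and invariant sets in a temporal logic tree (TLT). Their trees are approximations, and their control guarantees assume that a suitable state-feedback policy exists. Two questions underlie this approach:

- *reduction*: for which LTL formulae can the exact set of winning initial states be obtained from reachability analysis at all?
- *existence*: how hard is it to tell whether some state-feedback policy enforces a given formula?

We answer both questions. In each case, the worst behavior already occurs for linear systems whose inputs and disturbances range over closed boxes.

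### A. Related Work

Abstraction-based synthesis is surveyed in [2]. For locally Lipschitz systems on compact domains, it is complete up to an arbitrarily small disturbance margin [3]. Exact problems are often undecidable. This is usually shown by storing stacks in real numbers [4], a technique that we also use. Undecidability of safety games with additive moves in Euclidean space is proved in [5].

The objective $\Box\Diamond a$ is not expressible in alternating-time temporal logic [6]. Thus no single finite tree on the original state space is exact for all systems. This leaves open trees that depend on the system, are infinite, or use auxiliary systems. On the positive side, Boolean combinations of safety properties, known as *obligations* [7], can be solved by alternating reachability and safety computations on a product with an automaton [8].

Platzer [9] shows that winning regions of hybrid games with polynomial arithmetic can require transfinite iteration. These regions are closely related to inductive definitions over the reals, for which uncountable closure ordinals are classical [10]. Our diagonal argument is in the tradition of hierarchy theorems for fixed-point logics [10]–[12]. What is needed here in addition is to carry out such arguments in a linear system that is disturbed in every coordinate.

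Restricting the information behind a choice gives rise to second-order quantification [13], and it makes decentralized control hard [14]. Our test of a policy adapts the consistency check of multi-prover proofs [15]. The combinatorial form of the Continuum Hypothesis (CH) that we use is due to Sierpiński [16]. Ben-David et al. [17] used related combinatorics to show that a learning problem is independent of the ZFC axioms. We know of no earlier published equivalence between CH and a linear control problem.

### B. Motivations

First, the gap between a TLT and its formula might be a defect of one construction. One could try to close it with deeper trees, with counters or automata added to the state, or with a tree tailored to the plant. We ask whether any combination of these repairs can succeed.

Second, the policies of [1, Definition V.5] are sequences of arbitrary maps from states to inputs. Checking that a successful one exists is described there as hard [1, Remarks V.2 and V.3], but the difficulty is not quantified.

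Finally, an online controller should offer a set of inputs at each step. Recursive feasibility alone may allow a goal to be postponed forever. It is therefore useful to know when there are regular control sets from which *every* selection is correct.

### C. Contributions

(1) We allow countable well-founded trees that use exact reachability operators of any Borel systems. They give the winning sets of a formula for all state-constrained Borel systems if and only if the formula is an obligation. Every other formula fails on a linear system with a polyhedral state constraint (Theorem IV.1). Even one controlled reachable set of a linear system, between polyhedral sets, can require uncountably many iterations (Theorem IV.2).

(2) For a fixed ten-dimensional single integrator, we give a formula of horizon eight over half-spaces for which a policy exists if and only if CH holds (Theorem V.1). At horizon nine, policy existence is complete for existential third-order arithmetic (Theorem V.2). As in [1], policies see only the time and the current state, and need not be measurable.

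(3) Suppose that the dynamics are continuous, the input set is compact, the labels are Borel, and the disturbance is additive with an open range. Then winning sets are Borel, and every enforceable formula is enforced by all selections from a Borel family of compact control sets (Theorem VI.1). This is an existence theorem and requires no margin.

The negative results concern exact synthesis. They use disturbances on the boundary of a closed box, and polyhedral sets that need not be convex or closed. They do not conflict with approximate methods such as [3].

### D. Organization

Section II fixes notation. Section III shows how linear systems run programs with real registers. Sections IV and V treat reduction and existence, respectively. Section VI treats open disturbance sets, and Section VII concludes.

## II. Preliminaries

We work in ZFC. Standard facts from descriptive set theory are taken from [18].

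### A. Uncertain Control Systems

**Definition II.1.** A *system* has the form
$$x_{k+1}=f(x_k,u_k,w_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb U,\quad w_k\in\mathbb W,$$
where $\mathbb U$ and $\mathbb W$ are nonempty subsets of Euclidean spaces. It is *Borel* if $f$, $\mathbb U$, and $\mathbb W$ are Borel. It is a *box system* if
$$f(x,u,w)=Ax+Bu+w,\qquad \mathbb U=[-2,2]^m,\qquad \mathbb W=[-1,1]^n,$$
with rational $A$ and $B$. The single integrator $\mathsf{SI}$ is the box system $x_{k+1}=x_k+u_k+w_k$ with $n=m=10$.

**Definition II.2.** A *controller* chooses $u_k$ as a function of $x_0\ldots x_k$. A *policy* is a controller of the form $u_k=\mu_k(x_k)$. It is *stationary* if $\mu_k$ does not depend on $k$.

The disturbance is chosen by the *environment*. A set is *polyhedral* if it is a Boolean combination of finitely many half-spaces with rational coefficients.

### B. Reachability Analysis

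Let $\mathsf{Pre}(\Omega)=\{x\mid \exists u\in\mathbb U\ \forall w\in\mathbb W,\ f(x,u,w)\in\Omega\}$.

**Definition II.3.** The controlled reachable set $\mathcal R^{\rm c}(\Omega_1,\Omega_2)$ is the least fixed point of $Z\mapsto\Omega_2\cup(\Omega_1\cap\mathsf{Pre}(Z))$. The robust controlled invariant set $\mathcal{RCI}(\Omega)$ is the greatest fixed point of $Z\mapsto\Omega\cap\mathsf{Pre}(Z)$.

These are the sets from which a controller can reach $\Omega_2$ through $\Omega_1$, and can remain in $\Omega$, respectively. The first is the union, over all ordinals $\alpha$, of
$$Z_\alpha=\Omega_2\cup\Big(\Omega_1\cap\mathsf{Pre}\big(\textstyle\bigcup_{\beta<\alpha}Z_\beta\big)\Big).\tag{1}$$
The second is obtained by the dual decreasing iteration. The iterations in [1] use the finite stages only.

### C. LTL

We use LTL over a finite set $\mathcal{AP}$, with a labelling $L:\mathbb R^n\to2^{\mathcal{AP}}$. The labelling is Borel, or polyhedral, if each proposition holds on such a set. A formula has *horizon* $N$ if it is equivalent to a Boolean combination of formulae $\bigcirc^j a$ with $a\in\mathcal{AP}$ and $j\le N$.

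A controller *enforces* $\varphi$ from $x_0$ if all resulting trajectories satisfy $\varphi$. The *winning set* $\mathsf{Win}(\varphi,\mathbb X)$ consists of the states from which some controller enforces $\varphi$ and keeps the state in $\mathbb X$ at all times.

Every LTL formula is recognized by a deterministic parity automaton $(Q,q_0,\delta,\mathrm{pr})$, which accepts when the least priority seen infinitely often is even [19]. A deterministic automaton is *weak* if acceptance depends only on the strongly connected component in which the run ends. A formula is an *obligation* if a weak deterministic automaton recognizes it. Equivalently, it defines a Boolean combination of safety properties [7], [8].

**Lemma II.1.** *If $\varphi$ is not an obligation, there are nonempty finite words $\sigma_0,\sigma_+,\sigma_-$ such that every word in $\sigma_0\{\sigma_+,\sigma_-\}^*\sigma_+^\omega$ satisfies $\varphi$, and no word in $\sigma_0\{\sigma_+,\sigma_-\}^*\sigma_-^\omega$ does.*

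*Proof.* A deterministic parity automaton for $\varphi$ is not weak. Hence some reachable component contains an accepting closed walk through a state $q$ and a rejecting one through a state $q'$. A closed walk through both $q$ and $q'$ differs in acceptance from one of these. So one state carries both an accepting loop $\sigma_+$ and a rejecting loop $\sigma_-$. Let $\sigma_0$ be a nonempty word leading to it. ∎

## III. Register Programs

This section introduces the programs used in our lower bounds and realizes them by box systems.

### A. Definitions

Let $I=(0,1]$.

**Definition III.1.** A *program* has a finite set $\Lambda$ of locations and four registers $r=(r_1,\ldots,r_4)\in I^4$. Each location $\ell$ has

- an action $\mathsf{skip}$, $\mathsf{write}(i)$, or $\mathsf{read}(i)$;
- a nonempty set $\mathrm{next}(\ell,r)\subseteq\Lambda$ for each $r$, such that the level sets of $\mathrm{next}(\ell,\cdot)$ are polyhedral.

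In a configuration $(\ell,r)$, a *move* of the controller selects the new location in $\mathrm{next}(\ell,r)$ and, for $\mathsf{write}(i)$, a new value of $r_i$. For $\mathsf{read}(i)$, the environment then selects a new value of $r_i$. All other registers are unchanged. The possible new configurations are the *outcomes* of the move.

Note that $\mathrm{next}$ uses the register values before the action. A *sink* is a $\mathsf{skip}$ location whose only successor is itself. Unless stated otherwise, runs start in $(\ell_0,(1,1,1,1))$ for a designated $\ell_0$. Controllers and policies are defined as before, with configurations as states. Locations serve as atomic propositions.

### B. Realization by Linear Systems

Fix a program, and identify its locations with distinct rationals in $I$, with $\ell_0=1$. Regard $\mathsf{SI}$ as five planar vehicles with positions $(p_i,q_i)$, $i=0,\ldots,4$. Use the coordinates
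$$c_i=(p_i+q_i-1)/2,\qquad r_i=(p_i-q_i+2)/2.$$
The input can displace each vehicle by any vector with $|\Delta c_i|+|\Delta r_i|\le2$, and the disturbance by any vector with $|\Delta c_i|+|\Delta r_i|\le1$.

For $s=\pm1$, the *code* $\langle\ell,r\rangle_s$ is the state with $c_i=-s/2$ for all $i$, with $r_0=\ell$, and with the given $r_1,\ldots,r_4$. Let $\mathbb E$ be the polyhedral set of all codes. The origin is the code of the initial configuration with $s=1$.

Leaving $\mathbb E$ after a correct input will count as a win for the controller. The environment is then forced to use boundary disturbances that preserve the registers exactly.

**Lemma III.1.** *For each code $x=\langle\ell,r\rangle_s$ there is a polyhedral set $\mathbb A(x)$, depending only on $(s,\ell,\mathrm{next}(\ell,r))$, with the following properties. Call $u\in\mathbb U$ safe at $x$ if $x+u+\mathbb W\subseteq\mathbb A(x)$.*

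*(i) The safe inputs correspond bijectively to the moves at $(\ell,r)$. The set of pairs of a code and a safe input is polyhedral.*

*(ii) Under a safe input, the successors in $\mathbb E$ are exactly the codes of sign $-s$ of the outcomes of the corresponding move.*

*Proof.* Describe vehicle $i$ by $(t,y)=(sc_i,r_i)$. It is currently at $(-\frac12,r_i)$, and codes of sign $-s$ have $t=\frac12$. For $J\subseteq I$, put
$$\begin{aligned}
H&=\{t\ge\tfrac12\},\\
V(J)&=\{-\tfrac32\le t<\tfrac12\}\cup(\{\tfrac12\}\times J),\\
R&=\{|t-\tfrac12|+|y|\le1\}.
\end{aligned}$$
Let $\mathbb A(x)$ be a product of five such sets. Vehicle $0$ receives $V(\mathrm{next}(\ell,r))$. Vehicle $i\ge1$ receives $V(I)$ if the action is $\mathsf{write}(i)$, $R$ if it is $\mathsf{read}(i)$, and $H$ otherwise.

The input selects a center $(\hat t,\hat y)$ with $|\hat t+\frac12|+|\hat y-r_i|\le2$. The successors of the vehicle form the unit $\ell^1$-ball around this center.

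- The ball lies in $H$ exactly when the center is $(\frac32,r_i)$. It then meets the line $t=\frac12$ only in $(\frac12,r_i)$.
- The ball lies in $V(J)$ exactly when $\hat t=-\frac12$ and $\hat y\in J$. All these centers are available. The ball meets $t=\frac12$ only in $(\frac12,\hat y)$.
- The ball lies in $R$ exactly when the center is $(\frac12,0)$. This center is available since $1+r_i\le2$. The ball contains $\{\frac12\}\times I$.

At least one vehicle receives $H$, so any successor in $\mathbb E$ has $t=\frac12$ for all vehicles. Both claims follow. ∎

Safe inputs can be imposed either by a formula or by a state constraint. The next two lemmas do so.

**Lemma III.2.** *From a program and a formula $\psi$ of horizon $N$, one can compute a formula $\varphi$ of horizon $N$ over rational half-spaces of $\mathbb R^{10}$ such that:*

*(i) a policy of $\mathsf{SI}$ enforcing $\varphi$ from the origin yields a policy of the program enforcing $\psi$, and Borel policies yield Borel policies;*

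*(ii) a controller of the program enforcing $\psi$ yields a controller of $\mathsf{SI}$ enforcing $\varphi$ from the origin, and stationary policies yield stationary policies.*

*Proof.* Partition $\mathbb E$ into finitely many polyhedral cells $D$ according to $(s,\ell,\mathrm{next}(\ell,r))$. Write $\mathbb A_D$ for the value of $\mathbb A$ on $D$. Treat polyhedral sets as propositional formulae, and read each location $\ell$ in $\psi$ as $r_0=\ell$. Define $\mathsf{step}=\bigwedge_D(D\to\bigcirc\mathbb A_D)$ and
$$\varphi=\bigvee_{j=1}^{N}\Big(\bigcirc^j\neg\mathbb E\wedge\bigwedge_{k<j}\bigcirc^k\mathsf{step}\Big)\ \vee\ \Big(\psi\wedge\bigwedge_{k<N}\bigcirc^k\mathsf{step}\Big).$$
A trajectory that first leaves $\mathbb E$ at time $j\le N$ satisfies $\varphi$ exactly when $\mathsf{step}$ holds at all times before $j$. One that stays in $\mathbb E$ through time $N$ satisfies $\varphi$ exactly when it satisfies $\psi$ and $\mathsf{step}$ holds at all times before $N$.

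For (i), at time $k$ make the move corresponding to $\mu_k(\langle\ell,r\rangle_{(-1)^k})$ if this input is safe. Otherwise choose the least available location, and write $1$ if needed. By induction on $k\le N$, the codes of a run up to time $k$ begin a closed-loop trajectory of $\mathsf{SI}$. Indeed, for $k<N$ the next input must be safe, since otherwise some continuation violates $\varphi$. Hence every run satisfies $\psi$.

For (ii), apply the safe input corresponding to the prescribed move while the state is in $\mathbb E$. Inputs after the first exit from $\mathbb E$ do not matter. ∎

For the second realization, add an input $v\in[-2,2]^{\mathcal{AP}}$. Say that $v$ *encodes* a letter in $2^{\mathcal{AP}}$ if $v_a=2$ for the propositions in that letter and $v_a=-2$ for the others. With $\xi=(x,u,v)$ and $\mathbf 1$ the all-ones vector, define the box system
$$\mathsf{LS}:\qquad x_{k+1}=x_k+u_k+w_k,\qquad y_{k+1}=(\xi_k,-\mathbf 1^T\xi_k)+w'_k .$$
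It has dimension $31+|\mathcal{AP}|$ and does not depend on the program. Let proposition $a$ hold when the coordinate of $y$ that receives $v_a$ is nonnegative. If $v_k$ encodes a letter, then that letter is the label at time $k+1$ for every disturbance.

**Lemma III.3.** *Assign a letter to each location. Call $\xi=(x,u,v)$ permitted if $x\notin\mathbb E$, or if $x$ is a code, $u$ is safe, and $v$ encodes the letter of its location. One can compute a polyhedral set $\mathbb X$, containing all states with $\mathbf 1^Ty=0$, such that a successor lies outside $\mathbb X$ exactly when $\xi$ is not permitted and $w'=\mathbf 1$.*

*Proof.* Let $\mathbb X$ exclude exactly the states with $y=(\eta,-\mathbf 1^T\eta)+\mathbf 1$ for some $\eta$ that is not permitted. A successor has $\mathbf 1^Ty=\mathbf 1^Tw'$. It can therefore be excluded only if $w'=\mathbf 1$, and then $\eta=\xi$. ∎

### C. Games on Sequences

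Let $\mathcal N=\mathbb N^{\mathbb N}$. Each number in $I$ has a unique binary expansion with infinitely many ones. We identify $z\in\mathcal N$ with the number whose digits are $0^{z(0)}10^{z(1)}1\cdots$. This is a Borel isomorphism, and $z(0)=j$ means that the number lies in $(2^{-j-1},2^{-j}]$.

**Definition III.2.** An *arena* consists of colors $0,\ldots,K$, each owned by the controller or the environment, and a Turing machine $M$ that reads two elements of $\mathcal N$. A position $z\in\mathcal N$ has color $\min\{z(0),K\}$. Its owner chooses the next position $z'$. The move is *legal* if $M$ does not halt on $(z,z')$.

We describe positions as tuples of integers and elements of $\mathcal N$, coded by interleaving and preceded by their color. Any rules whose violation can be detected algorithmically from finitely many entries define an arena.

**Lemma III.4.** *From an arena one can compute a program with a location $\mathsf{round}$, a sink $\mathsf{win}$ of the controller, and a sink $\mathsf{lose}$ of the environment, with the following property. Start at $\mathsf{round}$ with $r_1=z$, and give either player a strategy in the arena from $z$. That player can ensure that the run reaches its own sink, or that the run visits $\mathsf{round}$ infinitely often and the values of $r_1$ there form a legal play consistent with the strategy.*

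*Proof.* The owner proposes the next position. The opponent either accepts it or names a number of steps for which the program runs $M$. Appendix A gives the details. ∎

Second-order arithmetic has variables over $\mathbb N$ and over $\mathcal N$. We also allow atomic formulae $a\in Y$, where $a$ is a variable over $\mathcal N$ and $Y$ denotes a subset of $\mathcal N$.

**Lemma III.5.** *From such a sentence $\Psi(Y)$ one can compute a program with sinks $\mathsf{win},\mathsf{lose},\mathsf{in},\mathsf{out}$, where the last two are entered only with $r_2=r_3=r_4=1$, such that the following holds for every $Y\subseteq\mathcal N$. Call a sink configuration correct if it is at $\mathsf{win}$, at $\mathsf{in}$ with $r_1\in Y$, or at $\mathsf{out}$ with $r_1\notin Y$.*

*If $\Psi(Y)$ is true, the controller can force a correct sink configuration. Otherwise the environment can force an incorrect one. If $Y$ does not occur in $\Psi$, then $\mathsf{in}$ and $\mathsf{out}$ can be omitted.*

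*Proof.* Put $\Psi$ in negation normal form and use its evaluation game. A position is a subformula with values for all variables. The controller resolves $\vee$ and $\exists$, and the environment resolves $\wedge$ and $\forall$. An arithmetic literal leads to a position of color $\top$ or $\bot$ according to its truth value. The literals $a\in Y$ and $a\notin Y$ lead to the value of $a$ preceded by the color $\mathsf{in}$ or $\mathsf{out}$, respectively. Positions of these four colors repeat forever. The rules only require copying sequences and evaluating arithmetic literals, so they define an arena.

Take the program of Lemma III.4, and use the assignments of Appendix A to modify it as follows. It first assigns to $r_1$ the initial position with all variables zero, which is a rational number. On seeing $\top$ or $\bot$ at $\mathsf{round}$, it goes to $\mathsf{win}$ or $\mathsf{lose}$. On seeing $\mathsf{in}$ or $\mathsf{out}$, it removes the color from $r_1$, sets the other registers to $1$, and enters the sink of that name.

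If $\Psi(Y)$ is true, the controller can keep the current subformula true. Otherwise the environment can keep it false. Lemma III.4 gives the claim. ∎

## IV. Control Synthesis via Reachability Analysis

### A. Generalized TLTs

**Definition IV.1.** A *generalized TLT* is a countable tree without infinite paths, in which each node holds a subset of a Euclidean space. Each leaf holds a Borel set. Each other node is obtained from its children by one of the following:

- complement or countable union;
- preimage under a Borel map;
- the operator $\mathsf{Pre}$, $\mathcal R^{\rm c}$, or $\mathcal{RCI}$ of some Borel system.

The system and its dimension may differ from node to node.

For Borel systems and labels, every set node constructed in [1] is the root of a generalized TLT. The definition also permits products with automata, auxiliary counters, and arbitrary projections. The tree may depend on the plant and need not be computable.

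**Problem IV.1.** For which LTL formulae is the winning set always the root of a generalized TLT?

### B. An Arena That Evaluates All Trees

A *description* is a tree of finite integer sequences without infinite paths. Each node $\nu$ has one of the following kinds, and denotes a set $S_\nu\subseteq\mathcal N$.

| Kind | $S_\nu$ |
|---|---|
| leaf | all sequences with a specified finite prefix |
| not | $\mathcal N\setminus S_{\nu0}$ |
| or | $\bigcup_{i\in\mathbb N}S_{\nu i}$ |
| pre | $\mathsf{Pre}(S_{\nu0})$ |
| reach | $\mathcal R^{\rm c}(S_{\nu0},S_{\nu1})$ |
| inv | $\mathcal{RCI}(S_{\nu0})$ |

In the last three cases, the operator refers to a Borel map $g_\nu:\mathcal N^3\to\mathcal N$ of state, input, and disturbance. The node carries a closed set $F_\nu\subseteq\mathcal N^5$ whose projection on the first four coordinates is the graph of $g_\nu$. Every Borel map has such a set [18, Sections 13–14].

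A closed set is determined by the finite initial segments of its elements. A description is thus a countable table, which we store in one $e\in\mathcal N$. Write $[\![e]\!]$ for the set at its root.

**Lemma IV.1.** *Let $S\subseteq\mathbb R^n$ be the root of a generalized TLT, and let $\kappa:\mathcal N\to\mathbb R^n$ be Borel. Then $\kappa^{-1}(S)=[\![e]\!]$ for some description $e$. If the tree uses neither $\mathcal R^{\rm c}$ nor $\mathcal{RCI}$, then $e$ needs no reach or inv nodes.*

*Proof.* Identify each Euclidean state space with $\mathcal N$ by a Borel isomorphism. Parametrize each input and disturbance set by a Borel surjection from $\mathcal N$ [18, Sections 13 and 15]. Borel sets are generated by the first three kinds of node. A Borel preimage, including the final one under $\kappa$, is a pre node whose map ignores input and disturbance. The claim follows by induction on the tree. ∎

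We now define one arena for all descriptions. A position contains $e$, a node $\nu$, a point $x\in\mathcal N$, and the name of the *claimant*, the player who asserts $x\in S_\nu$. The claimant is *right* if this assertion is true, and otherwise the opponent is right. A *response* to $u\in\mathcal N$ is a triple $(w,x',t)$ with $(x,u,w,x',t)\in F_\nu$. The rules are:

- *leaf*: move to the absorbing position $\top$ if the controller is right, and to the absorbing position $\bot$ otherwise.
- *not*: move to $(\nu0,x)$ and exchange the roles.
- *or*: the claimant moves to some $(\nu i,x)$.
- *pre*: the claimant chooses $u$, and the opponent responds. Play continues at $(\nu0,x')$.
- *reach*: the claimant moves to $(\nu1,x)$ or chooses $u$. In the second case, the opponent moves to $(\nu0,x)$ or responds. After a response, play continues at $(\nu,x')$.
- *inv*: as for reach, but the claimant must choose $u$.

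Each choice is recorded in the next position. Any violation is then visible in finitely many entries, so these rules define an arena.

A position is *good* if it is $\top$, if it is at an inv node and the controller is the claimant, or if it is at a reach node and the environment is the claimant. All other positions are *bad*. The color records the owner, whether the position is good, and whether it is $\top$ or $\bot$.

**Lemma IV.2.** *Let $e$ be a description. If the controller is right, it can force the play to be eventually always good. If the environment is right, it can force the play to be eventually always bad. If $e$ has no reach or inv nodes, every play reaches $\top$ or $\bot$.*

*Proof.* The description has no infinite path. So every play reaches $\top$ or $\bot$, or stays forever at one reach or inv node with a fixed claimant. The player who is right can remain right at nodes of the other kinds, directly by their definitions.

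Consider a reach node. If $x\in S_\nu$, the claimant moves to $\nu1$ when $x\in S_{\nu1}$. Otherwise $x\in S_{\nu0}$, and the claimant chooses an input that sends all successors into earlier stages of (1). It remains right, and the play leaves $\nu$ after finitely many moves.

If $x\notin S_\nu$, then $x\notin S_{\nu1}$. Moreover, either $x\notin S_{\nu0}$ or every input has a successor outside $S_\nu$. The opponent can therefore remain right, and staying at $\nu$ forever favors the opponent.

Consider an inv node. If $x\in S_\nu$, the claimant keeps the point in $S_\nu\subseteq S_{\nu0}$, and staying forever favors the claimant. If $x\notin S_\nu$, the opponent moves to $\nu0$ when $x\notin S_{\nu0}$. Otherwise it chooses a successor that was removed earlier than $x$ in the decreasing iteration. It remains right and leaves $\nu$ after finitely many moves. ∎

### C. Formulae That Reduce to Reachability Analysis

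**Theorem IV.1.** *For an LTL formula $\varphi$, the following are equivalent:*

*(i) $\varphi$ is an obligation;*

*(ii) for every Borel system, Borel labelling, and Borel set $\mathbb X$, the set $\mathsf{Win}(\varphi,\mathbb X)$ is the root of a finite generalized TLT;*

*(iii) for the linear system $\mathsf{LS}$ with its half-space labelling and every polyhedral set $\mathbb X$, the set $\mathsf{Win}(\varphi,\mathbb X)$ is the root of a generalized TLT.*

*Proof.* The implication (i)⇒(ii) is the standard solution of weak games; see [8]. Form the product with a weak automaton for $\varphi$, storing the automaton state in one more coordinate. This is a Borel system. Order the components $K_1,\ldots,K_d$ so that no transition increases the index. Put $T_0=\emptyset$ and
$$T_j=\begin{cases}\mathcal{RCI}\big((\mathbb X\times K_j)\cup T_{j-1}\big),&K_j\text{ accepting},\\ \mathcal R^{\rm c}(\mathbb X\times K_j,\,T_{j-1}),&\text{otherwise.}\end{cases}$$
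To win from $K_j$, the controller must reach a winning state of an earlier component or, if $K_j$ is accepting, may instead remain in $\mathbb X\times K_j$. Winning states can always be kept winning. By induction, $T_j$ is therefore the winning set over $K_1\cup\cdots\cup K_j$. The preimage of $T_d$ under $x\mapsto(x,q_0)$ is $\mathsf{Win}(\varphi,\mathbb X)$.

The implication (ii)⇒(iii) is immediate. Suppose now that (i) fails. We refute (iii) in three steps.

*Step 1: construct the constraint.* Apply Lemma III.4 to the arena of Section IV-B. Add to each location a flag recording whether the position at the last visit to $\mathsf{round}$ was good. The flag is good at $\mathsf{win}$ and bad at $\mathsf{lose}$.

Take the words of Lemma II.1. With further finite information in the locations, let the program spell one letter per step, also after reaching $\mathsf{win}$ or $\mathsf{lose}$. It first spells $\sigma_0$ without its first letter. Whenever a word is finished, it starts $\sigma_+$ if the flag is good and $\sigma_-$ otherwise. Let $\mathbb X$ be given by Lemma III.3. Fix $y_0$ with $\mathbf 1^Ty_0=0$ whose label is the first letter of $\sigma_0$.

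*Step 2: evaluate a description at itself.* For any $e\in\mathcal N$, let $z(e)$ be the position with table $e$, the root node, the point $x=e$, and the environment as claimant. Define the Borel map
$$\kappa(e)=\big(\langle\mathsf{round},(z(e),1,1,1)\rangle_1,\ y_0\big).$$
We claim that, for every description $e$,
$$\kappa(e)\in\mathsf{Win}(\varphi,\mathbb X)\iff e\notin[\![e]\!].\tag{2}$$

If $e\notin[\![e]\!]$, the controller is right. It follows Lemmas IV.2 and III.4 using permitted inputs, so the state stays in $\mathbb X$. If $x_k$ stays in $\mathbb E$, the flag is eventually always good, and $\varphi$ holds. If $x_k$ leaves $\mathbb E$, the controller thereafter moves $c_0$ by $2$ away from zero at each step. Then $|c_0|\ge1$ at all later times, so all inputs are permitted. The controller uses $v$ to finish the current word and to spell $\sigma_+^\omega$. Again $\varphi$ holds.

If $e\in[\![e]\!]$, the environment is right. It always chooses $w'=\mathbf 1$, so any input that is not permitted violates the constraint. Against permitted inputs, Lemma III.1 lets it keep $x_k$ in $\mathbb E$ and follow its own strategy. The flag is eventually always bad, and $\varphi$ fails. This proves (2).

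*Step 3: diagonalize.* If $\mathsf{Win}(\varphi,\mathbb X)$ were the root of a generalized TLT, Lemma IV.1 would give a description $e$ with $[\![e]\!]=\kappa^{-1}(\mathsf{Win}(\varphi,\mathbb X))$. This contradicts (2). ∎

**Example IV.1.** The formula $(a_1\mathsf U a_2)\wedge\Box\neg a_3$ of [1, Section VI-B] is an obligation, so finite generalized trees suffice. The formulae $\Box\Diamond(g\vee b)$ and $\Diamond\Box o_2$, which serve as running examples in [1], are not. Each has a constrained linear system on which no generalized TLT is exact. □

**Remark IV.1.** The obstruction needs both control and disturbance. For a Borel system with Borel labels, the states that have *some* satisfying trajectory form a projection of a Borel set. Hence model checking and disturbance-free synthesis always admit finite generalized TLTs. □

The same construction shows how much power is hidden in a single exact reachability operator.

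**Theorem IV.2.** *Consider the 31-dimensional system $\mathsf{LS}$ with $\mathcal{AP}=\emptyset$.*

*(i) There are polyhedral sets $\Omega_1,\Omega_2$ for which no countable stage of (1) equals $\mathcal R^{\rm c}(\Omega_1,\Omega_2)$.*

*(ii) From any sentence of second-order arithmetic one can compute polyhedral sets $\Omega_1,\Omega_2$ such that the sentence is true if and only if $0\in\mathcal R^{\rm c}(\Omega_1,\Omega_2)$.*

*Proof.* Given a program, let $\Omega_1$ be the set $\mathbb X$ of Lemma III.3. Let $\Omega_2$ consist of the states of $\mathbb X$ in which $x\notin\mathbb E$ or $x$ has location $\mathsf{win}$. By Lemmas III.1 and III.3, the state $(\langle\ell,r\rangle_1,0)$ lies in $\mathcal R^{\rm c}(\Omega_1,\Omega_2)$ if the controller can force $\mathsf{win}$ from $(\ell,r)$. It lies outside if the environment can force $\mathsf{lose}$. Lemma III.5 now gives (ii).

For (i), use the program for the arena of Section IV-B, sending $\top$ to $\mathsf{win}$ and $\bot$ to $\mathsf{lose}$. Take $y_0=0$. By Lemma IV.2, the analogue of (2) for $\mathcal R^{\rm c}(\Omega_1,\Omega_2)$ holds for all descriptions without reach or inv nodes. By Step 3, this set is not the root of any generalized TLT that avoids $\mathcal R^{\rm c}$ and $\mathcal{RCI}$. Every countable stage of (1) is such a root. ∎

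## V. Existence of Feedback Policies

This section concerns the following problem.

**Problem V.1.** Given an LTL formula over rational half-spaces of $\mathbb R^{10}$, decide whether some policy of $\mathsf{SI}$ enforces it from the origin.

For a bounded horizon, the corresponding problem for controllers with memory is decidable, because it is a sentence of linear real arithmetic. For policies the situation is very different.

### A. An Instance Equivalent to the Continuum Hypothesis

In the program of Table I, the environment picks a point $(r_1,r_2)$. The controller selects one coordinate and leaves a message in $r_3$, of which only a blurred copy survives in $r_4$. The environment then picks a threshold and overwrites the selected coordinate. The controller must say whether the lost coordinate was below the threshold.

**Table I.** The program for Theorem V.1. Here $i\in\{1,2\}$, and $\mathsf{yes},\mathsf{no},\mathsf{void}$ are sinks.

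| Time | Location | Action | Next location |
|---|---|---|---|
| 0 | $\ell_0$ | $\mathsf{read}(1)$ | $\ell_1$ |
| 1 | $\ell_1$ | $\mathsf{read}(2)$ | $\ell_2$ |
| 2 | $\ell_2$ | $\mathsf{write}(3)$ | choice of $\ell_3^1$ or $\ell_3^2$ |
| 3 | $\ell_3^i$ | $\mathsf{read}(4)$ | $\ell_4^i$ |
| 4 | $\ell_4^i$ | $\mathsf{read}(3)$ | $\ell_5^i$ if $r_3/2<r_4\le r_3$, else $\mathsf{void}$ |
| 5 | $\ell_5^i$ | $\mathsf{read}(i)$ | $\mathsf{low}^i$ if $r_i<r_3$, else $\mathsf{high}^i$ |
| 6 | $\mathsf{low}^i,\mathsf{high}^i$ | $\mathsf{skip}$ | $\mathsf{ask}^i$ |
| 7 | $\mathsf{ask}^i$ | $\mathsf{skip}$ | choice of $\mathsf{yes}$ or $\mathsf{no}$ |

Let $\varphi_{\rm CH}$ be the formula of horizon eight obtained by Lemma III.2 from
$$\psi=\bigcirc^8\mathsf{void}\ \vee\ \big(\bigcirc^6(\mathsf{low}^1\vee\mathsf{low}^2)\leftrightarrow\bigcirc^8\mathsf{yes}\big).$$

**Theorem V.1.** *The following are equivalent:*

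*(i) $2^{\aleph_0}=\aleph_1$;*

*(ii) a stationary policy of $\mathsf{SI}$ enforces $\varphi_{\rm CH}$ from the origin;*

*(iii) a policy of $\mathsf{SI}$ enforces $\varphi_{\rm CH}$ from the origin.*

*Regardless of CH, some controller with memory enforces $\varphi_{\rm CH}$, and no Borel policy does.*

*Proof.* By Lemma III.2, it suffices to argue in the program.

Assume (i), and well-order $I$ in type $\omega_1$. For each $a\in I$, list $a$ and its predecessors as $h_0(a),h_1(a),\ldots$, allowing repetitions. Every pair $(r_1,r_2)$ then satisfies $r_i=h_m(r_{3-i})$ for some $i$ and $m$. At $\ell_2$, choose such $i$ and $m$, write $2^{-m}$, and go to $\ell_3^i$.

Unless the run enters $\mathsf{void}$, we have $r_4\in(2^{-m-1},2^{-m}]$, so $r_4$ determines $m$. At $\mathsf{ask}^i$, answer $\mathsf{yes}$ exactly when $h_m(r_{3-i})<r_3$. This stationary policy enforces $\psi$. Thus (i) implies (ii), which implies (iii).

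Assume (iii). For $i\in\{1,2\}$ and rational $\theta\in I$, let $C_{i,\theta}$ be the set of pairs $(r_1,r_2)$ for which the policy, at time $2$, selects $\ell_3^i$ and writes a value $b$ with $b/2<\theta\le b$. These countably many sets cover $I^2$.

Each line parallel to the $i$-th axis meets $C_{i,\theta}$ at most once. Indeed, suppose that it contains two points of $C_{i,\theta}$, with $i$-th coordinates $a<a'$. In both cases let the environment choose $\theta$, $a'$, and $1$ at times $3$, $4$, and $5$. One run visits $\mathsf{low}^i$ and the other visits $\mathsf{high}^i$. Their configurations at time $7$ coincide, so one of them violates $\psi$.

We finish with Sierpiński's argument [16]. Choose $S\subseteq I$ of cardinality $\aleph_1$. At most $\aleph_1$ values $a_2$ satisfy $(a_1,a_2)\in C_{2,\theta}$ for some $a_1\in S$ and some $\theta$. If CH fails, take another $a_2\in I$. Then $S\times\{a_2\}\subseteq\bigcup_\theta C_{1,\theta}$. But this union has only countably many points on that line. This contradiction proves (i).

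For a successful Borel policy, each $C_{i,\theta}$ would be Borel, and null by Fubini's theorem. Such sets cannot cover $I^2$. Finally, a controller with memory can recall the location at time $6$. ∎

CH is independent of ZFC if ZFC is consistent [20]. The answer to this instance of Problem V.1 is therefore independent as well.

### B. Exact Complexity

A $\Sigma^2_1$ *sentence* has the form $\exists Y\subseteq\mathcal N\ \Psi(Y)$, with $\Psi$ as in Lemma III.5. A problem is $\Sigma^2_1$-*complete* if it is equivalent, under computable many-one reductions, to deciding the truth of such sentences.

**Theorem V.2.** *Problem V.1 is $\Sigma^2_1$-complete, even for formulae of horizon nine. The same holds for stationary policies.*

*Proof.* The graph of a policy can be coded by a subset of $\mathcal N$, and a trajectory by an element of $\mathcal N$. The assertion that a set codes a successful policy, stationary or not, is then a sentence $\Psi(Y)$. This gives the upper bound. For the lower bound, fix $\Psi$ and let $\mathsf P$ be the program of Lemma III.5.

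*Step 1: replace runs by an invariant.* Call a set $Z$ of configurations of $\mathsf P$ *consistent* if

- (a) it contains the initial configuration;
- (b) it contains no configuration at $\mathsf{lose}$;
- (c) each of its configurations has a move with all outcomes in $Z$;
- (d) for no $r$ does it contain both $(\mathsf{in},r)$ and $(\mathsf{out},r)$.

If $\Psi(Y)$ holds, the configurations visited under the controller of Lemma III.5 form a consistent set. Conversely, let $Z$ be consistent and put
$$Y=\{a\mid(\mathsf{in},(a,1,1,1))\in Z\}.$$
By (a) and (c), the controller can keep every run in $Z$. By (b), (d), and the choice of $Y$, such a run never reaches an incorrect sink configuration. Hence $\Psi(Y)$ holds. So a consistent set exists exactly when $\exists Y\,\Psi(Y)$ is true.

*Step 2: test the invariant in nine steps.* Define a program $\mathsf P^*$. It has one test for each location of $\mathsf P$, and two further tests called *init* and *clash*.

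At time $0$, it reads $r_1$. At time $1$, it selects a test according to the interval of a finite rational partition of $I$ that contains $r_1$. The test is stored in the location. At times $1,\ldots,4$, it reads $r_1,\ldots,r_4$. Thus the environment can present any test with any $r\in I^4$ at time $5$. The next two steps are as follows.

- *Test $\ell$.* At time $5$, the controller chooses between two branches. The first leads to $(\mathsf{deny}_\ell,r)$ at time $7$. The second, available only if $\ell\ne\mathsf{lose}$, executes one step of $\mathsf P$ from $(\ell,r)$ at time $6$. Its outcome $(\ell',r')$ becomes $(\mathsf{affirm}_{\ell'},r')$ at time $7$.
- *Test init.* If $r=(1,1,1,1)$, the run reaches $(\mathsf{affirm}_{\ell_0},r)$ at time $7$. Otherwise it enters the sink $\mathsf{void}$.
- *Test clash.* The controller chooses to reach $(\mathsf{deny}_{\mathsf{in}},r)$ or $(\mathsf{deny}_{\mathsf{out}},r)$ at time $7$.

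Both $\mathsf{affirm}_\ell$ and $\mathsf{deny}_\ell$ lead to $\mathsf{ask}_\ell$ without changing the registers. There the controller chooses the sink $\mathsf{yes}$ or $\mathsf{no}$. The objective is
$$\psi^*=\bigcirc^9\mathsf{void}\ \vee\ \Big(\bigcirc^7\bigvee_\ell\mathsf{affirm}_\ell\leftrightarrow\bigcirc^9\mathsf{yes}\Big).$$

*Step 3: compare invariants and policies.* Let $Z$ be consistent. In test $\ell$, deny if $(\ell,r)\notin Z$, and otherwise execute the move from (c). In test clash, deny a configuration outside $Z$. At $(\mathsf{ask}_\ell,r)$, answer $\mathsf{yes}$ exactly when $(\ell,r)\in Z$. This stationary policy enforces $\psi^*$.

Conversely, let any policy enforce $\psi^*$. Let $Z$ consist of the $(\ell,r)$ for which it chooses $\mathsf{yes}$ at $(\mathsf{ask}_\ell,r)$ at time $8$. Every configuration affirmed in some run lies in $Z$, and every configuration denied in some run lies outside. Test init gives (a), and test clash gives (d). If $(\ell,r)\in Z$, the policy must take the second branch of test $\ell$, which gives (b) and (c).

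Applying Lemma III.2 to $\mathsf P^*$ and $\psi^*$ completes the reduction for both classes of policies. ∎

## VI. Open Disturbance Sets

The constructions above store information in contacts with the boundary of $\mathbb W$. We now remove that boundary. State constraints may be included in the formula.

**Theorem VI.1.** *Consider $x_{k+1}=f(x_k,u_k)+w_k$, where $f$ is continuous, $\mathbb U$ is compact, and $\mathbb W\subseteq\mathbb R^n$ is open. Let the labelling be Borel, and let $(Q,q_0,\delta,\mathrm{pr})$ be a deterministic parity automaton for an LTL formula $\varphi$.*

*(i) The set $\mathsf{Win}(\varphi,\mathbb R^n)$ is Borel.*

*(ii) Suppose that a policy enforces $\varphi$ from $x_0$. Then there are nonempty compact sets $\Gamma_k(x)\subseteq\mathbb U$ such that every trajectory from $x_0$ with $u_k\in\Gamma_k(x_k)$ for all $k$ satisfies $\varphi$. Each $\Gamma_k$ has a Borel graph and a Borel selection. If the given policy is stationary, $\Gamma_k$ can be taken independent of $k$.*

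*(iii) If any controller enforces $\varphi$ from $x_0$, the same conclusion holds with $\Gamma$ indexed by the current automaton state instead of the time.*

*Proof.* For every set $S\subseteq\mathbb R^n$, the set
$$F(S)=\{(x,u)\in\mathbb R^n\times\mathbb U\mid f(x,u)+\mathbb W\subseteq S\}$$
is closed. Indeed, its complement is the preimage under $f$ of the open set $(\mathbb R^n\setminus S)+(-\mathbb W)$. Since $\mathbb U$ is compact, the projection $\mathsf{Pre}(S)$ is also closed. If $S_q$ denotes the winning set from automaton state $q$, then
$$S_{q_0}=\bigcup_{\lambda\subseteq\mathcal{AP}}\Big(L^{-1}(\lambda)\cap\mathsf{Pre}(S_{\delta(q_0,\lambda)})\Big).$$
This proves (i).

Write $q_{k+1}=\delta(q_k,L(x_k))$, and shift the priorities by an even number so that all are at least $2$. In a parity game with finitely many priorities on an arbitrary graph, the winner has a positional strategy [21], [22]. In every case of (ii) and (iii), we may therefore assume $u_k=\mu(m_k,x_k)$, where the *mode* $m_k$ is $k$, a constant, or $q_k$. Write $h=(m,q)$, and let $h\cdot x$ be the next such pair after reading $x$.

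*Step 1: rank the closed loop.* We use ordinal signatures, following [21]. Let $G$ be the graph of all $(h,x)$ reachable in closed loop, with the priorities of the automaton. For odd $p$, put $v\succ_p v'$ if there is a path from $v$ to $v'$ whose vertices, excluding the last, have least priority $p$. An infinite descending chain would give a rejected trajectory. Hence $\succ_p$ has an ordinal rank function $\rho_p$. Along an edge $v\to v'$,
$$\rho_p(v')\le\rho_p(v)\ \text{ for odd }p\le\mathrm{pr}(v),\quad\text{strictly if }p=\mathrm{pr}(v).\tag{3}$$

*Step 2: pass to interiors.* Define
$$O_h=\operatorname{int}\{x\mid(h,x)\in G\},\qquad O_{h,p,\alpha}=\operatorname{int}\{x\mid(h,x)\in G,\ \rho_p(h,x)<\alpha\}.$$
For $x\in O_h$, let $\tau_p(h,x)$ be the least $\alpha$ with $x\in O_{h,p,\alpha}$. It exists because the ranks are bounded by an ordinal, and it exceeds $\rho_p(h,x)$.

The increasing family $(O_{h,p,\alpha})_\alpha$ has only countably many distinct members. To see this, assign to each nonmaximal member a rational ball that lies in the next larger member but not in it. This assignment is injective. Consequently $\tau_p(h,\cdot)$ takes countably many values. Its level sets are differences of open sets.

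*Step 3: define admissible inputs.* Call $u$ *admissible* at $(m,x)$ if, for every $h=(m,q)$ with $x\in O_h$ and every odd $p\le\mathrm{pr}(q)$, there is $\beta$ such that
$$f(x,u)+\mathbb W\subseteq O_{h\cdot x,p,\beta},\qquad \beta\le\tau_p(h,x),\quad\text{strictly if }p=\mathrm{pr}(q).\tag{4}$$
The input $\mu(m,x)$ is admissible. Take $\beta=\tau_p(h,x)$ for $p<\mathrm{pr}(q)$, and $\beta=\rho_p(h,x)$ for $p=\mathrm{pr}(q)$. By (3), all successors have rank below $\beta$. They form an open set, so they lie in the required interior.

Now consider a trajectory that starts with the input $\mu(m_0,x_0)$ and uses admissible inputs thereafter. Openness of $\mathbb W$ gives $x_1\in O_{h_1}$. By (4) with $p=1$, we have $x_k\in O_{h_k}$ for all $k\ge1$. If its least recurring priority $p$ were odd, then $\tau_p(h_k,x_k)$ would eventually be nonincreasing and would decrease infinitely often. This is impossible, so the trajectory satisfies $\varphi$.

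*Step 4: extract compact sets.* Fix $m$. Partition $\mathbb R^n$ into countably many Borel cells on which the label, the set $\{q\mid x\in O_{(m,q)}\}$, and the finitely many relevant values of $\tau_p$ are constant. On each cell, Step 2 shows that admissibility is a countable disjunction of conditions $(x,u)\in F_j$. Here each $F_j$ is a finite intersection of sets $F(O)$, and is thus closed.

Let $\Gamma_m(x)$ be the first nonempty section $\{u\mid(x,u)\in F_j\}$. The projections of the $F_j$ are closed, so $\Gamma_m$ has a Borel graph and nonempty compact values. Finally, reset $\Gamma_{m_0}(x_0)=\{\mu(m_0,x_0)\}$. Step 3 applies to every selection. A Borel set with nonempty compact sections has a Borel selection [18, Theorem 18.18]. ∎

**Remark VI.1.** Replace the disturbance box of a box system by its interior, and take a polyhedral labelling. By Theorem VI.1, a successful policy exists exactly when there is a Borel code of a policy all of whose trajectories satisfy $\varphi$. This is a $\Sigma^1_2$ statement. By Shoenfield's absoluteness theorem, forcing cannot change its truth value, whereas it can change that of CH [20]. Thus the closedness of $\mathbb W$ is essential in Theorem V.1. □

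## VII. Conclusions and Future Work

Exact synthesis for state-constrained Borel systems reduces to trees of reachability computations precisely for obligation formulae. For any other formula, infinite trees and auxiliary systems do not suffice even for a linear plant. For a single integrator with a closed disturbance box, the existence of a memoryless, possibly nonmeasurable policy is $\Sigma^2_1$-complete at a fixed horizon, and one instance is equivalent to CH. Under the assumptions of Theorem VI.1, an open disturbance set restores Borel winning sets and Borel control laws.

We have not optimized the dimensions. It remains to find the least dimension in which policy existence can depend on CH, and to determine whether the lower bound in Theorem IV.1 holds for linear systems with convex state constraints.

## Appendix A. Proof of Lemma III.4

*Step 1: assignments and choices.* Let $\theta$ be a rational affine function of $r_1,r_2,r_3$ whose current value lies in $I$, and let $i\le3$. To perform $r_i:=\theta$, the controller writes $r_4$, and the program goes to $\mathsf{lose}$ unless $r_4=\theta$. The controller then writes $r_i$, and the program goes to $\mathsf{lose}$ unless $r_i=r_4$. The first half alone performs $r_4:=\theta$. The environment makes a binary choice through $\mathsf{read}(4)$ followed by the test $r_4=1$.

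*Step 2: stacks.* Use the binary expansions of Section III-C. The first digit $d$ of $r_i$ is $1$ exactly when $r_i>\frac12$. The assignment $r_i:=2r_i-d$ removes it, and $r_i:=(r_i+d)/2$ inserts a digit $d$. Both preserve $I$. Hence $r_1,r_2,r_3$ can be used as stacks.

The first two stacks simulate $M$ on their initial contents. They hold the two halves of the work tape in a fixed binary block code, each above an end marker. The unread input digits remain below the markers. To fetch an input digit, mark the head position and transfer the finite part above the relevant marker to the other stack. Remove the marker and one digit, and then restore the marker and the tape. Each step of $M$ takes finitely many program steps.

*Step 3: one round.* At $\mathsf{round}$, finitely many interval tests determine the color of $r_1$. Its owner chooses $r_2$. The opponent accepts or challenges.

After acceptance, the program performs $r_1:=r_2$ and returns to $\mathsf{round}$. After a challenge, the challenger chooses $r_3$. The program then runs $M$ on $(r_1,r_2)$ for one step per leading zero of $r_3$. This takes finitely many steps because $r_3>0$. If $M$ has halted by then, the run enters the challenger's sink. Otherwise it enters the other player's sink.

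*Step 4: correctness.* The given player proposes the moves of its strategy and accepts legal proposals. It challenges an illegal proposal with enough leading zeros for $M$ to halt. If this player is the controller, it also performs all assignments correctly. If it is the environment, an incorrect assignment leads to its own sink.

Every challenge, by either side, now ends in the given player's sink. If that sink is never reached, every round ends with an accepted legal move, and the resulting play follows the strategy. ∎
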